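# A Necessary and Sufficient Facial Constraint Qualification in Multiobjective Generalized Fractional Programming

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study Kuhn–Tucker conditions at weakly efficient solutions of a multiobjective minimax fractional program in $\mathbb R^n$ whose numerators and denominators consist of a smooth part and a finite convex or concave nonsmooth part. With the constraints, the feasible point, the scenario set and the nonsmooth parts fixed, we determine exactly when multipliers exist for every admissible choice of the smooth parts that makes the point weakly efficient. The criterion combines a closedness condition with a condition on the faces of one convex cone, built from the linearized constraints and the nonsmooth parts. If this cone is pointed and there are $p$ objectives and $k$ scenarios, the directions that must be tangent to the feasible set are precisely those coming from faces of dimension at most $pk$. The criterion is strictly weaker than the hypotheses of the necessary condition of Gao and Rong. It also gives an exact threshold for rank constraints with nuclear norm terms.

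**Key words:** multiobjective generalized fractional programming, optimality conditions, weakest constraint qualification, faces of convex cones

**Mathematics Subject Classification:** 90C29, 90C32, 90C46, 90C47

## 1 Introduction

The subject of this paper is the program

$$
\text{(FVP)}\qquad \min\ E(x)=(E_1(x),\dots,E_p(x))^T\quad\text{s.t.}\quad x\in S=\{x\in X: g(x)\le 0\},
$$

with objectives

$$
E_i(x)=\max_{y\in Y}\frac{f_i(x,y)+\Phi_i(x)}{h_i(x,y)-\Psi_i(x)},\qquad i=1,\dots,p .
$$

The points of $Y$ are called scenarios. Our standing assumptions are as follows.

(a) $X\subset\mathbb R^n$ is convex, $Y\subset\mathbb R^m$ is nonempty and compact, and $g:\mathbb R^n\to\mathbb R^r$ is of class $C^1$.

(b) $\Phi_i,\Psi_i:\mathbb R^n\to\mathbb R$ are convex.

(c) $f_i,h_i:\mathbb R^n\times Y\to\mathbb R$ have gradients in $x$ that are continuous in $(x,y)$, and $f_i(x,\cdot)$, $-h_i(x,\cdot)$ are upper semicontinuous.

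(d) $f_i+\Phi_i\ge0$ and $h_i-\Psi_i>0$ on $X\times Y$.

Multiplier rules for minimax programs over a compact scenario set were given by Schmitendorf [1]. Xu [2] and Luo and Wu [3] studied constraint qualifications for problems with an additional nondifferentiable term. Gao and Rong [4, Theorem 3.2] proved a Kuhn–Tucker rule for (FVP) under a generalized Abadie qualification and a relative interior condition. Later multiplier rules for nonsmooth vector problems include those of Goberna and Kanzi [5], who combine an Abadie condition with a closed cone condition, and of Gadhi et al. [6], who treat fractional objectives. These papers give sufficient qualifications.

Exact qualifications are known for smooth objectives. Gould and Tolle [7] showed that Guignard's condition is the weakest one for a single objective. Haeser and Ramos [8] found the weakest one for $p$ objectives, and Stein and Volk [9] extended their approach to other solution concepts. The multiobjective conditions are expressed through cones of $p$-tuples of gradients. They do not list the linearized directions that have to be tangent, and they do not cover the terms $\Phi_i,\Psi_i$, which can change the answer completely (Theorem 4.1).

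We give the exact qualification for (FVP) with prescribed $\Phi_i,\Psi_i$. It depends on these functions only through the sum $\varphi$ of their directional derivatives, and on the numbers of objectives and scenarios only through one integer $q$. Let $L$ be the linearized cone, and suppose for the moment that the epigraph of $\varphi$ over $L$ is pointed. The qualification then asks that the cone of constraint multiplier terms be closed and that the faces of this epigraph of dimension at most $q$ project into the tangent cone. Our theorems also cover the case where the epigraph contains lines. To our knowledge, the facial description is new even for several smooth objectives.

The sufficiency proof uses the dimension count for extreme points of affine sections. This idea is due to Dubins [10] and underlies Pataki's rank bound [11] and the representer theorems of Boyer et al. [12]. The necessity proof combines a new construction, which isolates one direction of a face by $q$ inequalities with prescribed nonsmooth terms, with a smooth correction of Gould–Tolle type and lexicographic separation [13].

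Section 2 introduces the qualification and compares it with that of [4]. Section 3 proves that it yields the Kuhn–Tucker conditions (Theorem 3.2) and cannot be weakened (Theorem 3.5), and then gives a sufficient optimality condition. Section 4 treats rank constraints.

## 2 Preliminaries

Fix $\bar x\in S$. It is *weakly efficient* if no $x\in S$ satisfies $E_i(x)<E_i(\bar x)$ for all $i$, and *locally weakly efficient* if no such $x$ exists near $\bar x$. Let $T$ be the contingent cone of $S$ at $\bar x$, and put

$$
\begin{aligned}
I&=\{j:g_j(\bar x)=0\}, & Z&=\{d:\nabla g_j(\bar x)^Td\le0,\ j\in I\},\\
Q&=\Big\{\sum_{j\in I}u_j\nabla g_j(\bar x):u_j\ge0\Big\}+N_X(\bar x), & L&=Q^\circ=Z\cap\operatorname{cl}\operatorname{cone}(X-\bar x).
\end{aligned}
$$

Here $N_X(\bar x)$ is the normal cone and $Q^\circ$ is the polar cone. The cone $T$ is closed and contained in $L$.

We write $\Phi_i'(d)$ and $\Psi_i'(d)$ for the directional derivatives at $\bar x$. They are the support functions of the compact sets $\partial\Phi_i(\bar x)$ and $\partial\Psi_i(\bar x)$. Let

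$$
D_i=\partial\Phi_i(\bar x)+\partial\Psi_i(\bar x),\qquad \varphi_i=\Phi_i'+\Psi_i',\qquad \varphi=\sum_{i=1}^p\varphi_i .
$$

We shall need two standard facts.

**Lemma 2.1** ([14, Corollary 18.5.3 and Theorem 23.8]).

(i) *A nonempty closed convex subset of a Euclidean space that contains no line has an extreme point.*

(ii) *If $C_1$ is polyhedral, $C_2$ is convex and $C_1\cap\operatorname{ri}C_2\neq\emptyset$, then $N_{C_1\cap C_2}(z)=N_{C_1}(z)+N_{C_2}(z)$ for $z\in C_1\cap C_2$.*

**Definition 2.2.** For $d\in L$, let $F(d)$ be the set of all $w\in\mathbb R^n$ such that, for some $\varepsilon>0$,

$$
d\pm\varepsilon w\in L,\qquad \varphi(d+\varepsilon w)+\varphi(d-\varepsilon w)=2\varphi(d). \tag{2.1}
$$

Put $U=F(0)$.

Geometrically, $\dim F(d)$ is the dimension of the smallest face of the cone $\{(d',t):d'\in L,\ t\ge\varphi(d')\}$ that contains $(d,\varphi(d))$. This cone is pointed exactly when $U=\{0\}$. That happens, for instance, if $L$ is pointed or if $\sum_iD_i$ has an interior point. If $\varphi$ is linear, $F(d)$ is the span of the smallest face of $L$ containing $d$.

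**Lemma 2.3.** *Let $d\in L$, and let $\chi$ be any of the functions $\Phi_i',\Psi_i'$.*

(i) *$F(d)$ is a linear subspace containing $d$.*

(ii) *If $c\in\partial\chi(d)$ and $w\in F(d)$, then $\chi(d+\varepsilon w)=\chi(d)+\varepsilon c^Tw$ for all small $|\varepsilon|$.*

(iii) *$\chi$ is linear on $U$. For $z\in U$ we have $d+z\in L$, $\chi(d+z)=\chi(d)+\chi(z)$ and $F(d+z)=F(d)\supset U$.*

*Proof.* Choose $\bar c\in\partial\varphi(d)$. Then $\varphi(d')\ge\bar c^Td'$ for all $d'$, with equality at $d$. Thus (2.1) says that both points $d\pm\varepsilon w$ lie in the convex cone $\{d'\in L:\varphi(d')=\bar c^Td'\}$. The directions in which one can move both ways from $d$ within this cone form a subspace containing $d$. This proves (i).

Every $\chi$ satisfies $\chi(d+\varepsilon w)+\chi(d-\varepsilon w)\ge2\chi(d)$, so (2.1) forces equality for each of them. The subgradient inequalities at $d\pm\varepsilon w$ are then equalities, and (ii) follows by convexity.

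If $z\in U$, then $\pm z\in L$ and $\chi(-z)=-\chi(z)$. Hence $c^Tz$ has the same value for all $c\in\partial\chi(0)$. Since $\chi$ is the support function of $\partial\chi(0)$, (iii) follows. $\square$

**Definition 2.4.** Let $q$ be a positive integer. The *facial constraint qualification* $\mathrm{FCQ}_q$ holds at $\bar x$ if $Q$ is closed and, for every linear subspace $H\subset U$,

$$
d\in L,\quad \dim F(d)\le q+\dim H\quad\Longrightarrow\quad d\in\operatorname{cl}(T+H). \tag{2.2}
$$

When $U=\{0\}$, condition (2.2) reads simply

$$
\{d\in L:\dim F(d)\le q\}\subset T .
$$

Clearly $\mathrm{FCQ}_{q+1}$ implies $\mathrm{FCQ}_q$. Further simplifications are collected next.

**Proposition 2.5.**

(i) *If $Q$ is closed and $\{d\in L:\dim F(d)\le q+\dim U\}\subset T$, then $\mathrm{FCQ}_q$ holds. The converse is true when $T+U=T$.*

(ii) *If $q\ge\dim L$, then $\mathrm{FCQ}_q$ holds if and only if $Q$ is closed and $T=L$.*

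(iii) *The hypotheses of [4, Theorem 3.2], namely*

$$
\emptyset\ne Z\cap(\operatorname{ri}X-\bar x)\subset T, \tag{2.3}
$$

*imply $\mathrm{FCQ}_q$ for every $q$.*

*Proof.* The first assertion of (i) is immediate, and for the converse we take $H=U$. For (ii), take $H=\{0\}$ and note that $F(d)\subset\operatorname{span}L$.

For (iii), let $C=Z\cap(X-\bar x)$. Fix a point of $Z\cap(\operatorname{ri}X-\bar x)$. The open segment joining it to any point of $C$ lies in $Z\cap(\operatorname{ri}X-\bar x)$, so $C\subset T$. By Lemma 2.1(ii) and Farkas' lemma, $Q=N_C(0)$. Hence $Q$ is closed and $L=\operatorname{cl}\operatorname{cone}C\subset T$. $\square$

The following example shows that (iii) cannot be reversed and that the nonsmooth terms matter.

**Example 2.6.** Let $X=\mathbb R^3_+$, $g(x)=x_1x_2x_3$ and $\bar x=0$. Then $Q=-\mathbb R^3_+$, $L=\mathbb R^3_+$ and $U=\{0\}$, while $T=S$ is the boundary of $\mathbb R^3_+$. Condition (2.3) fails.

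If $\varphi=0$, then $\dim F(d)$ is the number of positive coordinates of $d$. So $\mathrm{FCQ}_2$ holds and $\mathrm{FCQ}_3$ fails.

If $\varphi$ is the Euclidean norm, then $F(d)=\mathbb Rd$, and even $\mathrm{FCQ}_1$ fails. Accordingly, $\|x\|-\frac23(x_1+x_2+x_3)$ attains its minimum over $S$ at $0$ but has no multipliers there, because it decreases along $(1,1,1)\in L$.

## 3 Optimality Conditions

Let $\bar e_i=E_i(\bar x)\ge0$, and let $Y_i(\bar x)$ be the set of scenarios at which this maximum is attained. As in [4], we use the auxiliary functions

$$
\Omega_i(x)=\max_{y\in Y}\{f_i(x,y)+\Phi_i(x)-\bar e_i(h_i(x,y)-\Psi_i(x))\}.
$$

We have $\Omega_i(\bar x)=0$, and the maximizers at $\bar x$ form the compact set $Y_i(\bar x)$. For $x\in X$, the inequalities $E_i(x)<\bar e_i$ and $\Omega_i(x)<0$ are equivalent. Put

$$
a_i(y)=\nabla_xf_i(\bar x,y)-\bar e_i\nabla_xh_i(\bar x,y),\qquad W_i=\operatorname{co}\,a_i(Y_i(\bar x)),
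$$

$$
A_i=W_i+\partial\Phi_i(\bar x)+\bar e_i\partial\Psi_i(\bar x),\qquad A=\operatorname{co}\bigcup_{i=1}^pA_i .
$$

These convex sets are compact. Denote the support function of $A_i$ by $\sigma_i$.

We call $\bar x$ a *Kuhn–Tucker point* if there exist $s\le n+1$, scenarios $y^i_l\in Y_i(\bar x)$ and nonnegative numbers $\lambda_i,t_l^i,u_j$ such that

$$
0\in\sum_{i=1}^p\lambda_i\Big\{\sum_{l=1}^st_l^ia_i(y^i_l)+\partial\Phi_i(\bar x)+\bar e_i\partial\Psi_i(\bar x)\Big\}+\sum_{j=1}^ru_j\nabla g_j(\bar x)+N_X(\bar x), \tag{3.1}
$$

$$
\sum_{j=1}^ru_jg_j(\bar x)=0,\qquad\sum_{i=1}^p\lambda_i=1,\qquad\sum_{l=1}^st^i_l=1\quad(i=1,\dots,p). \tag{3.2}
$$

This is the conclusion of [4, Theorem 3.2]. By Carathéodory's theorem, it is equivalent to $0\in A+Q$.

Finally, define the *order* of (FVP) at $\bar x$ to be

$$
p+\dim V,\qquad\text{where}\quad V=\operatorname{span}\bigcup_{i=1}^p(W_i-W_i).
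$$

The order is at most $p+n$. It is also at most $\sum_i|Y_i(\bar x)|\le p|Y|$, where $|\cdot|$ denotes cardinality.

**Lemma 3.1.** *If $\bar x$ is locally weakly efficient, then $\max_i\sigma_i(d)\ge0$ for every $d\in T$.*

*Proof.* This is the usual Danskin estimate. Let $x_k=\bar x+\tau_kd_k\in S$ with $\tau_k\downarrow0$ and $d_k\to d$. Fix $i$ and write $G=f_i-\bar e_ih_i$. By (c), uniformly in $y$,

$$
G(x_k,y)=G(\bar x,y)+\tau_ka_i(y)^Td+o(\tau_k).
$$

Let $y_k$ maximize $G(x_k,\cdot)$. By this expansion and upper semicontinuity, every cluster point of $(y_k)$ maximizes $G(\bar x,\cdot)$, and so lies in $Y_i(\bar x)$. Moreover,

$$
\max_YG(x_k,\cdot)-\max_YG(\bar x,\cdot)\le\tau_ka_i(y_k)^Td+o(\tau_k).
$$

Since $\Phi_i$ and $\Psi_i$ are convex and locally Lipschitz, we get $\limsup_k\Omega_i(x_k)/\tau_k\le\sigma_i(d)$. If all $\sigma_i(d)$ were negative, we would have $E_i(x_k)<\bar e_i$ for all $i$ and all large $k$, a contradiction. $\square$

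**Theorem 3.2.** *Let $\bar x$ be a locally weakly efficient solution of (FVP), and let the order at $\bar x$ be at most $q$. If $\mathrm{FCQ}_q$ holds at $\bar x$, then $\bar x$ is a Kuhn–Tucker point.*

*Proof.* Assume that $0\notin A+Q$. Since $A$ is compact and $Q$ is closed, strict separation gives $d_0\in L$ with $\sigma_i(d_0)<0$ for all $i$. Choose $\xi_i\in W_i$ and put

$$
\ell_i(d)=\xi_i^Td+\Phi_i'(d)+\bar e_i\Psi_i'(d).
$$

Because $W_i-\xi_i\subset V$, the difference $\sigma_i(d)-\ell_i(d)$ depends only on the orthogonal projection of $d$ onto $V$. By Lemma 2.3(iii),

$$
H=\{z\in U\cap V^\perp:\ell_i(z)=0,\ i=1,\dots,p\}
$$

is a subspace of $U$, and every $\sigma_i$ is invariant under translations by $H$.

Let $P$ be the set of all $(d,\alpha,\beta)\in\mathbb R^n\times\mathbb R^p\times\mathbb R^p$ such that, for all $i$,

$$
d\in L,\qquad\alpha_i\ge\Phi_i'(d),\qquad\beta_i\ge\Psi_i'(d), \tag{3.3}
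$$

$$
d-d_0\in(H+V)^\perp,\qquad\xi_i^Td+\alpha_i+\bar e_i\beta_i=\ell_i(d_0). \tag{3.4}
$$

The set $P$ is closed and convex. It is nonempty, as we see by taking $d=d_0$ with equalities in (3.3). Since $\bar e_i\ge0$, each of its points satisfies $\ell_i(d)\le\ell_i(d_0)$. Therefore

$$
\sigma_i(d)\le\sigma_i(d_0)<0,\qquad i=1,\dots,p. \tag{3.5}
$$

We first show that $P$ contains no line. Suppose that $(z,\alpha,\beta)$ is the direction of such a line. Since (3.3) defines a closed convex cone, both vectors $\pm(z,\alpha,\beta)$ satisfy (3.3). Hence $\pm z\in L$ and

$$
0\le\Phi_i'(z)+\Phi_i'(-z)\le\alpha_i-\alpha_i=0,
$$

and similarly for $\Psi_i'$. It follows that $z\in U$, $\alpha_i=\Phi_i'(z)$ and $\beta_i=\Psi_i'(z)$. From (3.4) we obtain $z\in(H+V)^\perp$ and $\ell_i(z)=0$ for all $i$. Thus $z\in H\cap H^\perp$, and the direction is zero, a contradiction.

By Lemma 2.1(i), $P$ has an extreme point $(d,\alpha,\beta)$. We claim that

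$$
\dim F(d)\le q+\dim H. \tag{3.6}
$$

Choose $c_i\in\partial\Phi_i'(d)$ and $\tilde c_i\in\partial\Psi_i'(d)$. The conditions

$$
w\in(H+V)^\perp,\qquad(\xi_i+c_i+\bar e_i\tilde c_i)^Tw=0\quad(i=1,\dots,p)
$$

amount to at most $\dim H+\dim V+p\le\dim H+q$ linear equations. If (3.6) fails, they have a nonzero solution $w\in F(d)$. By Lemma 2.3(ii), the points

$$
\big(d+\varepsilon w,\ (\alpha_i+\varepsilon c_i^Tw)_i,\ (\beta_i+\varepsilon\tilde c_i^Tw)_i\big)
$$

then belong to $P$ for all small $|\varepsilon|$. This contradicts extremality and proves (3.6).

Now (2.2) gives $d\in\operatorname{cl}(T+H)$. The functions $\sigma_i$ are continuous and invariant under $H$. So (3.5) yields $d'\in T$ with $\sigma_i(d')<0$ for all $i$, contrary to Lemma 3.1. $\square$

We turn to the converse. In the next two lemmas, $q_1,\dots,q_p$ are positive integers with sum $q$. For vectors $v_{il}\in\mathbb R^n$ we consider the system

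$$
v_{il}^Td+\varphi_i(d)<0,\qquad i=1,\dots,p,\quad l=1,\dots,q_i. \tag{3.7}
$$

**Lemma 3.3.** *Let $H\subset U$ be a subspace. Suppose that $d_0\in L$, $\dim F(d_0)\le q+\dim H$ and $d_0\notin\operatorname{cl}(T+H)$. Then the vectors $v_{il}$ can be chosen so that $d_0$ solves (3.7) and no element of $T$ does.*

*Proof.* Subtracting a linear function from $\varphi_i$ only shifts the vectors $v_{il}$ and does not change the spaces $F(d)$. We subtract $d\mapsto c_i^Td$ for some $c_i\in D_i$, after which every $\varphi_i$ is invariant under translations by $U$. We shall choose all $v_{il}$ in $H^\perp$, so that (3.7) is invariant under $H$. By Lemma 2.3(iii), we may therefore assume $d_0\in H^\perp$. Note that $d_0\neq0$.

Put $T_0=\operatorname{cl}(T+H)\cap H^\perp$. This closed cone lies in $L$, contains the orthogonal projection of $T$ onto $H^\perp$, and does not contain $d_0$. Write $F(d_0)$ as an orthogonal sum

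$$
F(d_0)=H\oplus\mathbb Rd_0\oplus B,
$$

and let $M=(H+B)^\perp$. Then $\dim B\le q-1$ and $M\cap F(d_0)=\mathbb Rd_0$.

*Step 1.* We find $w\in M$ such that

$$
w^Td_0+\varphi(d_0)<0,\qquad w^Td+\varphi(d)>0\quad\text{for all }d\in(T_0\cap M)\setminus\{0\}. \tag{3.8}
$$

Consider the closed cones

$$
K=\{(d,t):d\in L\cap M,\ t\ge\varphi(d)\},\qquad K_0=\{(d,t)\in K:d\in T_0\}.
$$

The cone $K$ is convex, and $\zeta_0=(d_0,\varphi(d_0))$ belongs to $K\setminus K_0$. Let $C$ be the compact set consisting of $-\zeta_0$ and the unit vectors of $K_0$.

Suppose that $0\in\operatorname{co}C$. Then $\sum_j\alpha_j\zeta_j=\alpha_0\zeta_0$, where $\alpha_0\ge0$, the sum is finite and nonempty, $\alpha_j>0$, and the $\zeta_j=(d_j,t_j)$ are unit vectors of $K_0$. For each $j$ and small $\varepsilon>0$ we have $\zeta_0+\varepsilon\zeta_j\in K$ and

$$
\zeta_0-\varepsilon\zeta_j=\Big(1-\frac{\varepsilon\alpha_0}{\alpha_j}\Big)\zeta_0+\frac{\varepsilon}{\alpha_j}\sum_{j'\ne j}\alpha_{j'}\zeta_{j'}\in K .
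$$

Hence $d_0\pm\varepsilon d_j\in L$ and $\varphi(d_0\pm\varepsilon d_j)\le\varphi(d_0)\pm\varepsilon t_j$. By convexity, both inequalities are equalities. Thus $d_j\in M\cap F(d_0)$, so $d_j=\gamma_jd_0$ for some $\gamma_j\in\mathbb R$. The equalities and positive homogeneity give $t_j=\gamma_j\varphi(d_0)$, that is, $\zeta_j=\gamma_j\zeta_0$. Since $\zeta_j\neq0$ and $\zeta_0\notin K_0$, every $\gamma_j$ is negative. This contradicts $\sum_j\alpha_j\gamma_j=\alpha_0\ge0$.

So $0\notin\operatorname{co}C$, and some linear functional on $M\times\mathbb R$ is positive on $C$. As $(0,1)\in C$, we can normalize it to the form $(d,t)\mapsto w^Td+t$ with $w\in M$. This gives (3.8).

*Step 2.* We distribute $w$ among the objectives by setting

$$
w_i=\frac wp+\frac{\varphi(d_0)/p-\varphi_i(d_0)}{\|d_0\|^2}\,d_0 .
$$

Then $w_i\in M$, $\sum_iw_i=w$, and

$$
w_i^Td_0+\varphi_i(d_0)=\frac{w^Td_0+\varphi(d_0)}p<0 .
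$$

Since $\dim B\le q-1$, there are $q$ vectors $b_{il}\in B$ that span $B$ and have sum zero. For a positive integer $k$, define

$$
v_{il}=w_i+kq_ib_{il}.
$$

As $d_0\perp B$, the vector $d_0$ solves (3.7) for every $k$.

Suppose that (3.7) has a solution in $T$ for every $k$. Projecting onto $H^\perp$ and normalizing, we obtain solutions $d^k\in T_0$ with $\|d^k\|=1$. Let $d\in T_0$ be a cluster point.

Dividing (3.7) by $k$ and passing to the limit gives $b_{il}^Td\le0$ for all $i,l$. These numbers have sum zero, so they all vanish. Therefore $d\perp B$, and $d\in M$.

On the other hand, multiply inequality $(i,l)$ of (3.7) by $1/q_i$ and add. The terms containing $k$ cancel, leaving $w^Td^k+\varphi(d^k)<0$. Hence $w^Td+\varphi(d)\le0$, contrary to (3.8). Some $k$ therefore has the required property. $\square$

**Lemma 3.4.** *Suppose that $q_i\le|Y|$ for all $i$ and that (3.7) has no solution in $T$. Then there are continuous functions $f_i,h_i$ satisfying (c) and (d) for which $\bar x$ is weakly efficient, $\bar e_i=1$, and $W_i=\operatorname{co}\{v_{i1},\dots,v_{iq_i}\}$. The resulting problem has order at most $q$ at $\bar x$.*

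*Proof.* Let $\mu(d)=\max_{i,l}\{v_{il}^Td+\varphi_i(d)\}$. For $t>0$ put

$$
\delta(t)=\sup\Big(\{0\}\cup\Big\{-\frac{\mu(x-\bar x)}{\|x-\bar x\|}:x\in S,\ 0<\|x-\bar x\|\le t\Big\}\Big).
$$

The function $\delta$ is bounded and nondecreasing. It tends to $0$ as $t\downarrow0$, because $\mu$ is continuous, positively homogeneous and nonnegative on $T$. Define

$$
\delta_1(t)=\frac1t\int_t^{2t}\delta(\tau)\,d\tau,\qquad\delta_1(0)=0,\qquad\theta(x)=\int_0^{2\|x-\bar x\|}\delta_1(t)\,dt .
$$

Then $\delta_1$ is continuous and $\delta_1\ge\delta$. Hence $\theta$ is of class $C^1$, with $\theta(\bar x)=0$ and $\nabla\theta(\bar x)=0$. Also $\theta(x)\ge\|x-\bar x\|\,\delta(\|x-\bar x\|)$ for $x\ne\bar x$. Consequently

$$
\mu(x-\bar x)+\theta(x)\ge0\qquad\text{for all }x\in S. \tag{3.9}
$$

Choose a continuous partition of unity $\pi_{i1},\dots,\pi_{iq_i}$ on $Y$ in which each function attains the value $1$. This is possible since $q_i\le|Y|$. Put

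$$
G_i(x,y)=\sum_l\pi_{il}(y)v_{il}^T(x-\bar x)+\theta(x)-\Phi_i(\bar x)-\Psi_i(\bar x).
$$

Every continuous function on $\mathbb R^n$ has a smooth strict majorant. So we can take a smooth $h_i$, independent of $y$, with $h_i>\Psi_i$ and $h_i>-\Phi_i-\min_{y}G_i(\cdot,y)$. Set $f_i=h_i+G_i$.

Assumptions (c) and (d) hold. At $\bar x$ every ratio equals $1$. Thus $\bar e_i=1$, $Y_i(\bar x)=Y$ and $a_i(y)=\sum_l\pi_{il}(y)v_{il}$. This gives the stated $W_i$ and the bound $p+\sum_i(q_i-1)=q$ on the order. Finally, convexity of $\Phi_i+\Psi_i$ yields

$$
\Omega_i(x)\ge\max_lv_{il}^T(x-\bar x)+\varphi_i(x-\bar x)+\theta(x).
$$

By (3.9), $\max_i\Omega_i\ge0$ on $S$. So $\bar x$ is weakly efficient. $\square$

**Theorem 3.5.** *Fix $X,Y,g,\Phi_i,\Psi_i$ satisfying (a) and (b), a point $\bar x\in S$, and an integer $q$ with $p\le q\le p|Y|$. The following statements are equivalent.*

(i) *$\mathrm{FCQ}_q$ holds at $\bar x$.*

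(ii) *For every choice of $f_i,h_i$ satisfying (c) and (d) such that $\bar x$ is weakly efficient and the order at $\bar x$ is at most $q$, the point $\bar x$ is a Kuhn–Tucker point.*

*Proof.* Theorem 3.2 shows that (i) implies (ii). Assume (ii), and write $q=\sum_iq_i$ with $1\le q_i\le|Y|$. Lemma 3.4 gives the following rule: whenever (3.7) has no solution in $T$,

$$
0\in\operatorname{co}\bigcup_{i=1}^p\big(\operatorname{co}\{v_{i1},\dots,v_{iq_i}\}+D_i\big)+Q. \tag{3.10}
$$

If (2.2) failed, Lemma 3.3 would provide such a system with a solution $d_0\in L$. Every vector on the right of (3.10) would then have a negative inner product with $d_0$, which is impossible. Thus (2.2) holds.

It remains to prove that $Q$ is closed. Suppose that $\eta_0\in\operatorname{cl}Q\setminus Q$. Choose $b_1\ne0$ with $b_1^T(\eta-\eta_0)\le0$ for all $\eta\in Q$. Repeat this weak separation inside the hyperplane $\{\eta:b_1^T(\eta-\eta_0)=0\}$, using the part of $Q$ in that hyperplane, and continue. If the remaining part of $Q$ is empty, choose the remaining orthogonal directions arbitrarily.

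We obtain an orthogonal basis $b_1,\dots,b_n$ such that $\eta\prec\eta_0$ for all $\eta\in Q$. Here $\prec$ is the lexicographic order of the coordinates $(b_1^T\eta,\dots,b_n^T\eta)$.

Let $c_i$ be the greatest element of the compact set $D_i$ in this order, and take $v_{il}=-c_i-\eta_0$ for all $l$. For $d\in T\subset L$ we have

$$
v_{il}^Td+\varphi_i(d)\ge-\eta_0^Td\ge0 .
$$

So (3.10) applies. It gives $\eta\in Q$, $c_i'\in D_i$ and convex weights $\lambda_i$ with

$$
\eta_0=\eta+\sum_i\lambda_i(c_i'-c_i)\preceq\eta\prec\eta_0 .
$$

This contradiction shows that $Q$ is closed. $\square$

**Corollary 3.6.** *Fix $X,Y,g,\Phi_i,\Psi_i$ and $\bar x$ as above. The point $\bar x$ is a Kuhn–Tucker point for every choice of $f_i,h_i$ that satisfies (c), (d) and makes $\bar x$ weakly efficient if and only if*

- *$\mathrm{FCQ}_{p|Y|}$ holds, when $Y$ is finite;*
- *$Q$ is closed and $T=L$, when $Y$ is infinite.*

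*Proof.* Apply Theorem 3.5 with $q=p|Y|$ or $q=p+n$, respectively. In the second case use Proposition 2.5(ii). $\square$

**Remark 3.7.** By Proposition 2.5(iii), Theorem 3.2 contains [4, Theorem 3.2], and Example 2.6 shows that the extension is strict. Now let $X=\mathbb R^n$, $|Y|=1$ and $\Phi_i=\Psi_i=0$. Theorem 3.5 then shows that $\mathrm{FCQ}_p$ is equivalent to the weakest qualification of [8], and for $p=1$ to Guignard's condition. In particular, when $L$ is pointed, the qualification of [8] holds exactly when every face of $L$ of dimension at most $p$ lies in $T$.

**Remark 3.8.** The order can be small even when $Y$ is infinite. Suppose that $Y$ is convex and that $f_i(x,\cdot)$ and $-h_i(x,\cdot)$ are concave for $x$ near $\bar x$. Then $Y_i(\bar x)$ is convex, and $f_i(\bar x,\cdot)-\bar e_ih_i(\bar x,\cdot)$ is constant on it. Hence, on $Y_i(\bar x)$, each function $a_i(\cdot)^Td$ is a limit of concave difference quotients. Using both $d$ and $-d$, we see that $a_i$ is affine there. So $\dim W_i\le m$, and $\mathrm{FCQ}_{p(m+1)}$ suffices, whatever the value of $n$.

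**Remark 3.9.** When $U\neq\{0\}$, the criterion cannot in general be replaced by a list of directions that must be tangent. Let $X=\mathbb R^n$, $\varphi=0$, $\bar x=0$, $q<n$ and

$$
g(x)=\sum_{|J|=q+1}\ \prod_{j\in J}x_j^2 ,
$$

where $J$ ranges over subsets of $\{1,\dots,n\}$. Then $U=L=\mathbb R^n$, and $T$ consists of the vectors with at most $q$ nonzero coordinates. Every subspace of codimension at most $q$ has a complement spanned by coordinate vectors, so $\mathrm{FCQ}_q$ holds. It also holds for every rotation of this system, although the rotated tangent cones have only the origin in common.

We close the section with the usual sufficient condition, in a form that requires no convexity of $g$.

**Theorem 3.10.** *Let $f_i(\cdot,y)$ and $-h_i(\cdot,y)$ be convex on $X$ for all $i$ and $y$. If $\bar x$ is a Kuhn–Tucker point, then it is weakly efficient for $E$ on $X\cap(\bar x+Z)$.*

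*Proof.* Write $0=\sum_i\lambda_i\xi_i+\eta$ with $\xi_i\in A_i$, $\eta\in Q$ and convex weights $\lambda_i$. Let $x\in X\cap(\bar x+Z)$. Convexity gives $\Omega_i(x)\ge\xi_i^T(x-\bar x)$. Therefore

$$
\sum_i\lambda_i\Omega_i(x)\ge-\eta^T(x-\bar x)\ge0 ,
$$

and $E_i(x)\ge\bar e_i$ for some $i$. $\square$

## 4 Rank Constraints

Identify $\mathbb R^n$ with the space of real $n_1\times n_2$ matrices, and fix an integer $\kappa$ with $1\le\kappa<\min\{n_1,n_2\}$. Let $g(x)$ be the sum of the squares of the minors of $x$ of size $\kappa+1$. Then

$$
S=\{x\in X:\operatorname{rank}x\le\kappa\}.
$$

Let $\bar x\in S\cap\operatorname{int}X$ have rank $\rho$. Since $\nabla g(\bar x)=0$, we have $Q=\{0\}$ and $Z=L=\mathbb R^n$.

Choose orthonormal row and column bases in which $\bar x$ has an upper left $\rho\times\rho$ positive diagonal block and zeros elsewhere, and partition $d$ accordingly. By [15, Theorem 3.2],

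$$
T=\{d:\operatorname{rank}d_{22}\le\kappa-\rho\}.
$$

Thus $T\ne L$, and the theorem of [4] does not apply.

**Theorem 4.1.** *In this setting, let $\Psi_i=0$ and $\Phi_i=\gamma_i\nu$, where $\nu$ is a norm and the numbers $\gamma_i\ge0$ are not all zero.*

(i) *If $\nu$ is the nuclear norm $\|\cdot\|_*$, then $\mathrm{FCQ}_q$ holds if and only if*

$$
q<\tfrac12(\kappa-\rho+1)(\kappa-\rho+2). \tag{4.1}
$$

(ii) *If $\nu$ is the entrywise $\ell_1$ norm and $\bar x=0$, then $\mathrm{FCQ}_q$ holds if and only if $q\le\kappa$.*

(iii) *If $\nu$ is the Frobenius norm and $\bar x=0$, then $\mathrm{FCQ}_q$ fails for every $q$.*

*Proof.* (i) By the subdifferential formula for the nuclear norm [16], $\varphi$ is a positive multiple of $\operatorname{tr}d_{11}+\|d_{22}\|_*$. Hence $U=\{d:d_{22}=0\}$ and $T+U=T$.

Let $d_{22}$ have rank $j$. After a further orthogonal change of bases, $d_{22}=\operatorname{diag}(\Delta,0)$ with $\Delta$ positive definite of size $j$. The matrix $c=\operatorname{diag}(I_j,0)$ is a subgradient of the nuclear norm at $d_{22}$. The singular value decomposition of a matrix $z$ shows that $\|z\|_*=\langle c,z\rangle$ exactly when $z=\operatorname{diag}(\Delta',0)$ with $\Delta'$ symmetric positive semidefinite of size $j$. The description of $F(d)$ in the proof of Lemma 2.3 now gives

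$$
\dim F(d)=\dim U+\tfrac12j(j+1).
$$

By Proposition 2.5(i), $\mathrm{FCQ}_q$ means that every possible rank $j$ with $\frac12j(j+1)\le q$ satisfies $j\le\kappa-\rho$. The rank $\kappa-\rho+1$ is possible, so this is (4.1).

(ii) Here $U=\{0\}$, and $\dim F(d)$ is the number of nonzero entries of $d$. All matrices with at most $q$ nonzero entries have rank at most $\kappa$ if and only if $q\le\kappa$.

(iii) Here $U=\{0\}$ and $F(d)=\mathbb Rd$. So $\mathrm{FCQ}_q$ would require $T=L$. $\square$

**Corollary 4.2.** *In case (i) of Theorem 4.1, suppose that $f_i(\cdot,y)$ and $-h_i(\cdot,y)$ are convex on $X$. If $\bar x$ is locally weakly efficient for (FVP) and the order $q$ at $\bar x$ satisfies (4.1), then $\bar x$ is weakly efficient on all of $X$, with the rank constraint removed.*

*Proof.* Combine Theorems 3.2, 3.10 and 4.1(i). $\square$

For $q=1$, condition (4.1) is the rank deficiency $\rho<\kappa$, familiar from the work of Burer and Monteiro [17] on semidefinite programs. For $p$ objectives and finitely many scenarios, a deficiency $\kappa-\rho\ge\sqrt{2p|Y|}$ is enough, independently of the size of the matrices. By Theorem 3.5, (4.1) is the exact threshold for the multiplier rule whenever $p\le q\le p|Y|$.
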